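# The Exact Radius of Tractability for Sparsity-Constrained Quadratic Measurements Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an $s$-sparse signal $x$ can be reconstructed efficiently from $y_i=x^TA_ix+b_i^Tx+\varepsilon_i$, given only that the design has restricted isometry constant $\delta<1$ at a large constant multiple of $s$. The critical quantity is $R_*(\delta)=\sqrt{1-\delta^2}/\delta$. If $\|x\|_2$ is below $R_*(\delta)$ by a fixed factor, a projected gradient method started at zero converges linearly to $x$, up to the noise level. If $\|x\|_2$ is above $R_*(\delta)$ by a fixed factor, then under the planted clique conjecture no polynomial-time algorithm can find a vector correlated with $x$ on all such instances. This lower bound uses adversarial noise whose correlation with the design is arbitrarily small. For fixed $\delta$, we prove the same threshold without noise under the planted sparse vector conjecture.

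*Keywords*: Quadratic measurements regression; sparsity; uniform regularity; projected gradient method; computational threshold.

## 1. Introduction

The quadratic measurements regression (QMR) model of Fan *et al.* (2018) is

$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\dots,m,\qquad \|x\|_0\le s, \tag{1}$$

where the symmetric matrices $A_i$ and the vectors $b_i\in\mathbb R^n$ are known. It contains compressed sensing ($A_i\equiv0$) and sparse phase retrieval ($b_i\equiv 0$, $A_i$ of rank one). We are interested in designs where both terms are present, as in the following examples.

**Example 1 (Gaussian design).** Let $b_i\sim N(0,I/m)$ and $A_i=(G_i+G_i^T)/(2\sqrt m)$, where the $G_i$ are standard Gaussian matrices and all these variables are independent.

**Example 2 (Known reference).** Suppose that purely quadratic measurements are taken of $(x_0,x)$, where $x_0\neq0$ is a known scalar. After subtracting constants and rescaling, we obtain (1), and $\|x\|_2$ is the size of the signal relative to the reference.

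Fan, Wang and Yan (2019) estimate $x$ by solving

$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^m(z^TA_iz+b_i^Tz-y_i)^2\quad\text{s.t. }\|z\|_0\le s. \tag{2}$$

They study existence and uniqueness under a rank condition called uniform regularity, and show that the accumulation points of an inexact projected gradient method are stationary. Their experiments suggest that regularity also governs whether the true signal is found. This raises the question of how much regularity makes (2) tractable.

For linear models, hard thresholding succeeds for any restricted isometry constant $\delta<1$, provided that the order is a large multiple of $s$ (Jain *et al.*, 2014). Blumensath (2013) extended hard thresholding to maps that are well approximated by their linearizations. For purely quadratic Gaussian designs, $O(s\log n)$ measurements identify $x$, whereas known efficient methods need about $s^2$ for general signals (Foucart *et al.*, 2020; Wen *et al.*, 2025). Brennan and Bresler (2020) and Arpino and Venkataramanan (2023) give evidence that the analogous gap in sparse phase retrieval is inherent.

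The work closest to ours is Cosse (2023), which shows that a sufficiently strong linear term removes this gap for Gaussian designs and incoherent signals. Lin *et al.* (2026) prove conditional lower bounds for sparse linear least squares in terms of the restricted condition number. To our knowledge, no matching upper and lower bounds were known for model (1).

In this paper, we locate the boundary exactly. Put

$$R_*(\delta)=\frac{\sqrt{1-\delta^2}}{\delta}.$$

Consider designs with restricted isometry constant $\delta$ at order $Ks$ (Definition 1), and fix a margin $\beta\in(0,1)$.

* If $\|x\|_2\le(1-\beta)R_*(\delta)$ and $K$ is a large enough constant, a projected gradient method recovers $x$ at a linear rate and is stable under small noise (Theorem 1). This holds for every $\delta\in(0,1)$.
* If $\|x\|_2=(1+\beta)R_*(\delta)$, then for every constant $K$, noise-tolerant recovery is hard under the planted clique conjecture (Theorem 2). This holds for every fixed $\delta$, and also for $\delta\asymp s^{-\alpha}$ with $\alpha<1/2$.
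* For fixed $\delta$, noiseless recovery at $\|x\|_2=(1+\beta)R_*(\delta)$ is hard under the planted sparse vector conjecture (Theorem 3).

The minimizer of (2) is accurate on both sides of the boundary, so the transition is purely computational. Under either conjecture, no polynomial-time method has a larger guaranteed radius than projected gradient. The lower bounds concern the worst design with a given $\delta$, and we make no hardness claim for Example 1.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $v_\Gamma$ agrees with $v$ on $\Gamma$ and is zero elsewhere, and $\mathbf 1_\Gamma$ is the indicator of $\Gamma$. The operator $P_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. The letter $C$ denotes constants independent of the dimensions, and "w.h.p." means with probability tending to one. Running times count arithmetic operations on real numbers.

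Section 2 gives a quantitative form of uniform regularity. Section 3 presents the algorithm and proves its convergence. Section 4 proves the lower bounds.

## 2. Regularity and Identifiability

### 2.1. *Quantitative uniform regularity*

Consider pairs $Z=(h,H)$, where $h\in\mathbb R^n$ and $H$ is symmetric, with $\|Z\|^2=\|h\|^2+\|H\|_F^2$. Define

$$\mathcal A(h,H)=\big(b_i^Th+\langle A_i,H\rangle\big)_{i\le m},\qquad \Phi(z)=(z,zz^T).$$

Then (1) reads $y=\mathcal A\Phi(x)+\varepsilon$, and every linear map from pairs to $\mathbb R^m$ arises from a design. Let $\mathcal Z_k$ be the set of pairs such that $\operatorname{rank}H\le3$ and, for some $\Gamma$ with $|\Gamma|\le k$, the vector $h$ is supported in $\Gamma$ and $H$ is supported in $\Gamma\times\Gamma$.

**Definition 1.** The design is *$(k,\delta)$-regular* if

$$(1-\delta)\|Z\|^2\le\|\mathcal AZ\|^2\le(1+\delta)\|Z\|^2\quad\text{for all }Z\in\mathcal Z_k.$$

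The *effective noise level* is $\|\varepsilon\|_{(k)}=\max\{\langle\varepsilon,\mathcal AZ\rangle: Z\in\mathcal Z_k,\ \|Z\|\le1\}$.

This is the restricted isometry property used by Foucart *et al.* (2020), with a linear part added. For $\delta<1$ it implies uniform $k$-regularity in the sense of Fan, Wang and Yan (2019). Indeed, if $z$ and $h\ne0$ are supported in a common set of size $k$, then

$$\big((A_iz+b_i)^Th\big)_{i\le m}=\mathcal A\big(h,(zh^T+hz^T)/2\big)\ne0.$$

If the span of $Z$ and $Z'$ lies in $\mathcal Z_k$, then $\mathcal A^*\mathcal A-I$ compressed to that span has norm at most $\delta$. Hence

$$|\langle\mathcal AZ,\mathcal AZ'\rangle-\langle Z,Z'\rangle|\le\delta\|Z\|\|Z'\|. \tag{3}$$

We also need a standard fact about random projections.

**Lemma 1.** *Let $\mathcal B$ be a linear map with $\|\mathcal BZ\|\le2\|Z\|$ on $\mathcal Z_k$, and let $\epsilon\in(0,1)$. Let $\Pi$ have $m\ge C\epsilon^{-2}k\log(en/k)$ rows and independent $N(0,1/m)$ entries. With probability at least $1-2e^{-k}$,*

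$$|\langle\Pi\mathcal BZ,\Pi\mathcal BZ'\rangle-\langle\mathcal BZ,\mathcal BZ'\rangle|\le\epsilon\|Z\|\|Z'\|\quad\text{for all }Z,Z'\in\mathcal Z_k.$$

**Proof.** Let $\mathcal T=\{\mathcal BZ:Z\in\mathcal Z_k,\ \|Z\|\le1\}$. The difference of two elements of $\mathcal Z_k$ supported in the same $\Gamma$ is a sum of two orthogonal elements of $\mathcal Z_k$. Thus $\mathcal B$ is $3$-Lipschitz on the elements supported in $\Gamma$. By the Sudakov–Fernique inequality, the corresponding part of $\mathcal T$ has Gaussian width at most $C\sqrt k$. Gaussian concentration and a union bound over $\Gamma$ show that $\mathcal T$ has width at most $C\sqrt{k\log(en/k)}$. Now apply the matrix deviation inequality (Vershynin, 2018, Sec. 9.1) to $\mathcal T+\mathcal T$ and polarize. □

The same width bound shows that independent $N(0,\sigma^2/m)$ errors satisfy $\|\varepsilon\|_{(k)}\le C\sigma\sqrt{k\log(en/k)/m}$ w.h.p. The effective level is therefore typically much smaller than $\|\varepsilon\|$.

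### 2.2. *Existence and uniqueness*

Least squares needs no restriction on the size of the signal.

**Proposition 1.** *If the design is $(2s,\delta)$-regular with $\delta<1$, then (2) has a minimizer, and every minimizer $\hat x$ satisfies $\|\hat x-x\|\le2\|\varepsilon\|_{(2s)}/(1-\delta)$.*

**Proof.** For feasible $z$ we have $\|\mathcal A\Phi(z)\|^2\ge(1-\delta)\|z\|^2$, so the objective is coercive and a minimizer exists. Put $D=\Phi(\hat x)-\Phi(x)\in\mathcal Z_{2s}$. Comparing the objective at $\hat x$ and at $x$ gives

$$(1-\delta)\|D\|^2\le\|\mathcal AD\|^2\le2\langle\varepsilon,\mathcal AD\rangle\le2\|\varepsilon\|_{(2s)}\|D\|.$$

Finally, $\|\hat x-x\|\le\|D\|$. □

## 3. Optimization Algorithm

Given an estimate $z$, let $e=z/\|z\|$. If $z=0$, let $e$ be the first coordinate vector. For $\theta=(h,w)\in\mathbb R^{2n}$, define

$$\Lambda\theta=\Big(h,\frac{ew^T+we^T}{\sqrt2}\Big),\qquad g(\theta)=\frac12\|y-\mathcal A\Lambda\theta\|^2. \tag{4}$$

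Then $\|\theta\|^2\le\|\Lambda\theta\|^2\le2\|\theta\|^2$. Unlike a Gauss–Newton step, (4) gives the linear and the linearized quadratic parts separate unknowns. The part of $\Phi(x)$ that is left out is then orthogonal to the range of $\Lambda$, which yields the sharp constant. Related subspace least squares iterations for low-rank recovery appear in Luo *et al.* (2024). Thresholding above the true sparsity follows Jain *et al.* (2014).

Fix $\bar\delta,\beta\in(0,1)$ and put

$$\mu=\frac{(1-\bar\delta^2)\beta}{8},\quad \tau=\frac{\mu}{64},\quad \gamma=\frac{\tau\mu}{4},\quad \kappa=1+\Big\lceil\frac1{4\gamma^2}\Big\rceil,\quad K=8\kappa^2.$$

We have not tried to optimize these constants.

**Algorithm:**

**Step 0.** Given $s$ and a bound $R\ge\|x\|$, set $k_1=\kappa s$, $k_2=3\kappa k_1$, $z^0=0$ and $l=0$.

**Step 1.** Form (4) with $z=z^l$, and set $\theta=(z,\|z\|z/\sqrt2)$. Repeat $J=\lceil\gamma^{-1}\log(2+6R)\rceil$ times:

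$$\theta\leftarrow P_{k_2}\big(\theta-\tau\nabla g(\theta)\big).$$

**Step 2.** Write $\theta=(h,w)$ and set $z^{l+1}=P_{k_1}(h)$. Increase $l$ by one and return to Step 1.

The next lemma is a version of the relative concavity bound of Liu and Barber (2020).

**Lemma 2.** *If $\|a\|_0\le r$ and $k\ge\kappa r$, then $(1-\gamma)\|P_k(u)-a\|\le\|u-a\|$ for every $u$.*

**Proof.** We may assume that $k$ is less than the dimension. Let $p=P_k(u)$, let $\Gamma$ be the retained set, and let $\lambda=\min_{i\in\Gamma}|u_i|$. We have $\langle a-p,u-p\rangle\le\lambda\sqrt r\,\|a_{\Gamma^c}\|$ and

$$\|a-p\|^2\ge\|a_{\Gamma^c}\|^2+(k-r)\lambda^2\ge2\lambda\sqrt{k-r}\,\|a_{\Gamma^c}\|.$$

Thus $\langle a-p,u-p\rangle\le\gamma\|a-p\|^2$. Substitute this in $\|p-a\|^2=\langle p-a,u-a\rangle+\langle a-p,u-p\rangle$. □

**Lemma 3.** *Let the design be $(Ks,\delta)$-regular with $0<\delta\le\bar\delta$, and let $\|x\|\le R\le(1-\beta)R_*(\delta)$. Suppose that $\|z^l-x\|\le t\le R$ and $\|\varepsilon\|_{(Ks)}\le\mu t/2$. Then $\|z^{l+1}-x\|\le(1-\beta/4)t$.*

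**Proof.** Write $x=ae+v$ with $v\perp e$. Since $z^l$ is a multiple of $e$, we have $\|v\|\le t$. Put

$$\theta^*=\big(x,\sqrt2(ax-a^2e/2)\big),\qquad E=(0,vv^T).$$

Then $\|\theta^*\|_0\le3k_1$ and $\Phi(x)=\Lambda\theta^*+E$, and $E$ is orthogonal to the range of $\Lambda$. Moreover,

$$\delta\|E\|\le\delta Rt\le(1-\beta)\sqrt{1-\delta^2}\,t. \tag{5}$$

Consider an inner step from $\theta$ to $\theta^+$. Let $\Gamma$ be the union of the supports of $\theta$, $\theta^+$ and $\theta^*$. If $\theta'$ is supported in $\Gamma$, then every pair $\Lambda\theta'+cE$ involves at most $2k_2+k_1+s\le Ks$ coordinates and has rank at most three. Hence (3) applies to all pairs used below.

Put $D=\Lambda(\theta-\theta^*)$, $\Delta=\|\theta-\theta^*\|$ and $\Delta^+=\|\theta^+-\theta^*\|$. For a unit vector $\theta'$ supported in $\Gamma$,

$$|\langle\nabla g(\theta),\theta'\rangle|=|\langle\mathcal A(D-E)-\varepsilon,\mathcal A\Lambda\theta'\rangle|\le4\Delta+\sqrt2\big(\delta\|E\|+\|\varepsilon\|_{(Ks)}\big).$$

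It follows that $\|\nabla g(\theta)_\Gamma\|\le4\Delta+2t$. Lemma 2, applied to $(\theta-\tau\nabla g(\theta))_\Gamma$, gives

$$(1-\gamma)\Delta^+\le\|\theta-\theta^*-\tau\nabla g(\theta)_\Gamma\|. \tag{6}$$

Suppose first that $\Delta\ge(1-\beta/2)t$. Then $(1-\beta)t\le(1-\beta/2)\|D\|$, so (5) and orthogonality give

$$\delta\|D-E\|\le\|D\|\sqrt{\delta^2+(1-\delta^2)(1-\beta/2)^2}\le(1-2\mu)\|D\|.$$

Using (3) and $\|\varepsilon\|_{(Ks)}\le\mu\|D\|$, we get

$$\langle\nabla g(\theta),\theta-\theta^*\rangle\ge\|D\|^2-\delta\|D-E\|\|D\|-\mu\|D\|^2\ge\mu\Delta^2.$$

In this case $\|\nabla g(\theta)_\Gamma\|\le8\Delta$, so (6) yields

$$(1-\gamma)\Delta^+\le\Delta\sqrt{1-2\tau\mu+64\tau^2}=\Delta\sqrt{1-4\gamma}\le(1-\gamma)^2\Delta.$$

If instead $\Delta<(1-\beta/2)t$, then (6) gives $(1-\gamma)\Delta^+\le(1-\beta/2+6\tau)t$, and hence $\Delta^+\le(1-\beta/3)t$. In both cases,

$$\Delta^+\le\max\{(1-\gamma)\Delta,\ (1-\beta/3)t\}.$$

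At the start of Step 1 we have $\Lambda\theta=\Phi(z^l)$, so $\Delta\le\|\Phi(z^l)-\Phi(x)\|\le(1+3R)t$. After $J$ steps, therefore, $\|h-x\|\le\Delta\le(1-\beta/3)t$. Applying Lemma 2 to Step 2 finishes the proof. □

**Theorem 1.** *Let the design be $(Ks,\delta)$-regular with $0<\delta\le\bar\delta$. Let $x$ be $s$-sparse with $\|x\|\le R\le(1-\beta)R_*(\delta)$, and let $\|\varepsilon\|_{(Ks)}\le\mu R/2$. Then, for all $l\ge0$,*

$$\|z^l-x\|\le\max\Big\{(1-\beta/4)^lR,\ \frac2\mu\|\varepsilon\|_{(Ks)}\Big\}.$$

**Proof.** The bound holds for $l=0$. For the inductive step, apply Lemma 3 with $t$ equal to the right-hand side. □

**Corollary 1.** *In Example 1, let $m\ge C(1+R^2)s\log(en/s)$. With probability at least $1-2e^{-s}$, the algorithm with $\bar\delta=\beta=1/2$ converges linearly from noiseless data to every $s$-sparse $x$ with $\|x\|\le R$.*

**Proof.** Apply Lemma 1 to the identity map with $k=\min(Ks,n)$ and $\epsilon=\delta=1/(2\sqrt{1+R^2})$. For this $\delta$ we have $R\le R_*(\delta)/2$. □

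## 4. Optimality of the Radius

We say that a randomized algorithm *weakly recovers* a class of instances if there is a constant $c>0$ with the following property. On every instance in the class, given $s$, the design and $y$, it returns with probability at least $2/3$ a unit vector $\hat x$ such that $|\langle\hat x,x\rangle|\ge c\|x\|$.

Both reductions take $x=R\xi$ for a hidden sparse unit vector $\xi$. We use the notation

$$\delta_0=(1+R^2)^{-1/2},\qquad p(Z)=\xi^Th,\qquad q(Z)=\xi^TH\xi .$$

Thus $R=R_*(\delta_0)$, and $R>R_*(\delta)$ is equivalent to $\delta_0<\delta$. Each design has distortion about $\delta_0$ and makes the quadratic term cancel the evidence for $x$ in the linear term. An analogous angle condition characterizes spurious stationary points in matrix sensing (Zhang *et al.*, 2019; Zhang and Zhang, 2020). The difficulty here is that the design and the data must be built without knowing $\xi$.

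### 4.1. *Noisy measurements*

**Planted clique conjecture.** For every fixed $\nu\in(0,1/2)$, no randomized polynomial-time test distinguishes, with advantage bounded away from zero, the random graph $G(M,1/2)$ from the same graph with a random clique of prescribed size $\Theta(M^{1/2-\nu})$ added.

The use of this assumption in sparse estimation goes back to Berthet and Rigollet (2013).

**Theorem 2.** *Assume the planted clique conjecture. Fix $\bar\delta\in(0,1)$, $\alpha\in[0,1/2)$, $\beta,\eta>0$ and an integer $K\ge2$, and put $\delta=\bar\delta s^{-\alpha}$. No polynomial-time algorithm weakly recovers the instances of (1) that have a $(Ks,\delta)$-regular design and satisfy*

$$\|x\|=(1+\beta)R_*(\delta),\qquad \|\varepsilon\|_{(Ks)}\le\eta\|x\|.$$

*This remains true for $m=O(\delta^{-2}s\log n)$. If $\alpha=0$, one may also require that $\|\varepsilon\|$ be bounded by a constant depending only on $\bar\delta$ and $\beta$.*

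For small $\eta$, this is noise that Theorem 1 tolerates below the threshold.

The coordinates of $x$ will be randomly sampled pairs of vertices, in the spirit of randomized graph products (see Manurangsi *et al.*, 2021). Fix $0<\nu\le1/100$ with $7\nu<1/2-\alpha$. Take a graph on $3N$ vertices, divided into parts $V_0,V_1,V_2$ of size $N$. Let $g_{uv}=1$ on edges and $g_{uv}=-1$ otherwise. Put

$$k=\lfloor N^{1/2-\nu}\rfloor,\qquad d=\lceil N^{3\nu}\rceil,\qquad s=2kd.$$

In the planted case the clique has $3k$ vertices, and $S_i$ denotes its intersection with $V_i$. In the null case we set $S_i=\emptyset$.

Form $\Omega\subseteq V_1\times V_2$ by keeping each pair independently with probability $d/k$. Let $n=|\Omega|$ and $S=\Omega\cap(S_1\times S_2)$. For $v\in V_0$ and $t,t'\in\Omega$, define

$$F_{vt}=\frac{g_{vt_1}g_{vt_2}}{k\sqrt d},\qquad Y_{tt'}=\frac1{kd}\prod_{i,j\in\{1,2\}}g_{t_it'_j},$$

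with $Y_{tt'}=0$ when $t$ and $t'$ share a vertex. In the planted case, put $\xi=\mathbf 1_S/\sqrt{|S|}$ and $\zeta=\mathbf 1_{S_0}/\sqrt{|S_0|}$. Chernoff bounds give, w.h.p.,

$$\frac{|S_i|}{k}=1+O\Big(\sqrt{\tfrac{\log N}{k}}\Big),\qquad \frac{|S|}{kd}=1+O\Big(\sqrt{\tfrac{\log N}{k}}\Big). \tag{7}$$

In particular, $\xi$ is $s$-sparse.

Call $U\subseteq\Omega$ *free* if each pair in $U$ has a private vertex, belonging to no other pair of $U$, and if either $U\subseteq S$ or all these private vertices can be chosen outside the clique.

**Lemma 4.** *Fix $K\ge1$. W.h.p., every $U\subseteq\Omega$ with $|U|\le Ks$ is a disjoint union of at most $Cd$ free sets.*

**Proof.** W.h.p., each vertex is paired in $\Omega$ with at most $2d$ clique vertices. A set of $j\le k$ vertices spans at most $jd/4$ pairs in expectation, so it spans more than $2dj$ with probability at most $2^{-2dj}$. By a union bound, w.h.p. this happens for no such set. For $j>k$ we have $|U|\le2Kdj$.

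Hence every subgraph of the bipartite graph $U$ has a vertex of degree at most $4Kd$. Removing such vertices one at a time orients $U$ with out-degrees at most $4Kd$.

Divide $U$ according to whether a pair contains zero, one or two clique vertices. Reorient the pairs of the second kind away from their non-clique vertex, which gives out-degrees at most $2d$. Within each kind, number the pairs leaving each vertex. Group the pairs by this number and by the part containing their tail. In each group the tails are private, so the group is free. □

**Lemma 5.** *Fix $K\ge1$. W.h.p., the following hold uniformly over $Ks$-sparse unit vectors $w\in\mathbb R^\Omega$.*

(i) *In the null case, $\|Fw\|=o(1)$.*

(ii) *In the planted case, $\|Fw-\langle\xi,w\rangle\zeta\|=o(1)$.*

(iii) *In the planted case, $|w^TYw-\langle\xi,w\rangle^2|=o(s^{-\alpha})$.*

**Proof.** Condition on $\Omega$ and on the position of the clique, assuming the events in the proof of Lemma 4 and, in the planted case, (7).

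For (i) and (ii), let $F^\circ$ be $k\sqrt d\,F$ with its $S_0\times S$ block set to zero. For fixed $w$, the variables $X_v=(F^\circ w)_v$ are independent. On each free set, the nonzero entries of a row of $F^\circ$ are independent uniform signs. By Lemma 4 and Cauchy's inequality, each $X_v$ has sub-Gaussian norm at most $C\sqrt d$.

For $v\notin S_0$, distinct entries of row $v$ are uncorrelated, so $\mathbb EX_v^2=1$. For $v\in S_0$ we have $\mathbb EX_v^2\le Cd$. Bernstein's inequality gives, with probability at least $1-2e^{-r}$,

$$\|F^\circ w\|^2\le N+Ckd+Cd\big(\sqrt{Nr}+r\big).$$

Take $r=Cs\log N$. The right-hand side is then at most $2N$, and we can take a union bound over $1/2$-nets on all supports of size $Ks$. Hence $\|F^\circ w\|^2\le8N$ for all $w$. Since $N/(k^2d)=O(N^{-\nu})$, statement (i) follows. Adding back the all-ones block and using (7) gives (ii).

For (iii), let $Y^\circ$ be $kdY$ with its $S\times S$ block set to zero. Let $U,U'$ be free sets of size at most $Ks$ that have no vertex in common and are not both contained in $S$. The entry $Y^\circ_{tt'}$, for $t\in U$ and $t'\in U'$, contains the sign joining the private vertices of $t$ and $t'$. This sign is unplanted and occurs in no other entry of the block. The block therefore consists of independent uniform signs. By the usual tail bound for the norm of a sign matrix and a union bound, w.h.p. all such blocks have operator norm at most $C\sqrt{s\log N}$.

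Now color the vertices red or blue independently and uniformly. Let $w'$ and $w''$ be the restrictions of $w$ to the all-red and the all-blue pairs. Averaging over the coloring and applying Lemma 4 gives

$$|w^TY^\circ w|=16\,\big|\mathbb E\,w'^TY^\circ w''\big|\le Cd\sqrt{s\log N}.$$

The $S\times S$ block of $kdY$ differs from the all-ones matrix in at most $4d$ entries per row. Together with (7), this yields

$$|w^TYw-\langle\xi,w\rangle^2|\le Cd\sqrt{\frac{\log N}{s}}=O(s^{-1/2+7\nu})=o(s^{-\alpha}).\qquad\square$$

**Proof of Theorem 2.** Let $R=(1+\beta)R_*(\delta)$. Since

$$\delta^2/\delta_0^2=\delta^2+(1+\beta)^2(1-\delta^2),$$

both $\delta_0$ and $\omega^2:=(\delta-\delta_0)/2$ are at least a positive constant times $\delta$. Define $T(H)=\sqrt k\operatorname{diag}(FHF^T)\in\mathbb R^{V_0}$ and

$$\mathcal BZ=\Big(\sqrt{1-\delta_0}\,Z,\ \ \sqrt{\delta_0}\big[\sqrt{1-\delta_0}\,Fh-\sqrt{1+\delta_0}\,T(H)\big]\Big).$$

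Choose $\Pi$ as in Lemma 1 with order $Ks$ and accuracy $\epsilon_0\delta$, where $\epsilon_0$ is a small constant. The design and the data are

$$\mathcal AZ=\big(\Pi\mathcal BZ,\ \omega\langle Y,H\rangle\big),\qquad y=\Big(0,\ \frac{(1+\omega^2)R^2}{\omega}\Big).$$

They are computed from the graph in polynomial time, and $m=O(\delta^{-2}s\log n)$. We show that in the planted case they w.h.p. form an admissible instance with $x=R\xi$ and $\varepsilon=y-\mathcal A\Phi(x)$.

*Regularity.* For a $Ks$-sparse unit vector $w$, we have $\|Fw\|_\infty\le\sqrt{2K/k}$. Also $\|\zeta\|_\infty\le C/\sqrt k$. The entries of $T(ww^T)$ are $\sqrt k\,(Fw)_v^2$. Factoring a difference of squares and using Lemma 5(ii) and (7), we obtain

$$\|T(ww^T)-\langle\xi,w\rangle^2\zeta\|=o(1).$$

Now let $Z\in\mathcal Z_{Ks}$. The spectral decomposition of $H$ has at most three terms, all with $Ks$-sparse eigenvectors. Consequently,

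$$\|Fh-p(Z)\zeta\|+\|T(H)-q(Z)\zeta\|=o(1)\|Z\|,\qquad |\langle Y,H\rangle-q(Z)|=o(\delta)\|Z\|. \tag{8}$$

Put $L=\sqrt{1-\delta_0}\,p-\sqrt{1+\delta_0}\,q$ and

$$Q(Z,Z')=(1-\delta_0)\langle Z,Z'\rangle+\delta_0L(Z)L(Z')+\omega^2q(Z)q(Z').$$

Since $L(Z)^2\le2\|Z\|^2$, we have

$$(1-\delta_0)\|Z\|^2\le Q(Z,Z)\le(1+\delta_0+\omega^2)\|Z\|^2.$$

The same bound on $L$ and (8) show that Lemma 1 applies to $\mathcal B$. Hence, for large $N$,

$$|\langle\mathcal AZ,\mathcal AZ'\rangle-Q(Z,Z')|\le2\epsilon_0\delta\|Z\|\|Z'\|\qquad(Z,Z'\in\mathcal Z_{Ks}). \tag{9}$$

The design is therefore $(Ks,\delta)$-regular once $2\epsilon_0\delta\le\omega^2$.

*Noise.* From $\delta_0R=\sqrt{1-\delta_0^2}$ we get $\delta_0L(\Phi(x))=-R\sqrt{1-\delta_0}$. The terms in $p(Z)$ then cancel:

$$\begin{aligned}Q(\Phi(x),Z)&=(1-\delta_0)\big(Rp(Z)+R^2q(Z)\big)-R\sqrt{1-\delta_0}\,L(Z)+\omega^2R^2q(Z)\\&=(1+\omega^2)R^2q(Z).\end{aligned}$$

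On the other hand, $\langle y,\mathcal AZ\rangle=(1+\omega^2)R^2\langle Y,H\rangle$. Since $R^2\le\|\Phi(x)\|=R/\delta_0$, estimates (8) and (9) give

$$\|\varepsilon\|_{(Ks)}\le(2\epsilon_0+o(1))\frac{\delta}{\delta_0}R\le\eta R$$

for small enough $\epsilon_0$. If $\alpha=0$, then $\|\varepsilon\|\le\|y\|+\sqrt2\,\|\Phi(x)\|$, which depends only on $\bar\delta$ and $\beta$.

*Detection.* Suppose that an algorithm weakly recovers these instances with constant $c$. Run it on $(\mathcal A,y)$, stopping it at its polynomial time bound. If it returns a unit vector $\hat x$, put $w=P_{K's}(\hat x)$ with $K'=\lceil4/c^2\rceil$, and declare a clique when $\|Fw\|\ge c/4$.

Every discarded entry of $\hat x$ has magnitude at most $c/(2\sqrt s)$, and $\|\xi\|_1\le\sqrt s$. In the planted case, therefore, $|\langle\xi,w\rangle|\ge c/2$ with probability at least $2/3-o(1)$. Lemma 5(ii), applied with $K'$, shows that the test then declares a clique. In the null case, Lemma 5(i) shows that it does so with probability $o(1)$. This contradicts the conjecture. □

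**Remark 1.** The range of $\alpha$ cannot be extended past $1/2$. Suppose that the design is $(3s,\delta)$-regular with $\delta=o(s^{-1/2})$, that $\|x\|\ge R_*(\delta)$, and that $\|\varepsilon\|_{(3s)}\le\|x\|$. Put $G=\sum_iy_iA_i$. By (3),

$$|w^T(G-xx^T)w'|\le C\delta\|x\|^2$$

for unit vectors $w,w'$ whose supports, together with that of $x$, contain at most $3s$ indices. Hence thresholding column $j$ of $G$ to $s$ entries gives a vector within $C\delta\|x\|^2$ of $x_jx$. For some $j$, the latter has norm at least $\|x\|^2/\sqrt s$. Among the normalized thresholded columns, the one maximizing $w^TGw$ therefore has absolute correlation $1-o(1)$ with $x$.

### 4.2. *Noiseless measurements*

The noise in Theorem 2 depends on the design. We now remove the noise, using a different assumption.

Let $k=\lfloor N^{9/10}\rfloor$. Draw a vector in $\mathbb R^N$ with $k$ independent standard Gaussian entries in random positions, and normalize it to a unit vector $u$. Let $V$ be the span of $u$ and $k$ independent standard Gaussian vectors. Let $\mathsf P$ be the orthogonal projector onto $V$.

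**Planted sparse vector conjecture.** There is no constant $c>0$ for which a randomized polynomial-time algorithm, given $\mathsf P$, returns a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge c$ with probability at least $c$ for all large $N$.

This problem is studied by Barak *et al.* (2014), Hopkins *et al.* (2016) and Mao and Wein (2021). Their methods need $k\dim V\lesssim N^{3/2}$, whereas here $k\dim V\approx N^{9/5}$. Mao and Wein also prove a matching low-degree lower bound for sign entries. We use continuous entries because lattice methods can exploit discrete ones (Zadik *et al.*, 2022).

Identify $\mathbb R^n$, where $n=N^2$, with the space of $N\times N$ matrices. Put $s=k^2$ and $\xi=uu^T$. Let $\mathbf P$ be the orthogonal projector $W\mapsto\mathsf PW\mathsf P$ on $\mathbb R^n$, so that $\mathbf P\xi=\xi$.

**Lemma 6.** *Fix $K\ge1$. W.h.p., $\|\mathbf Pw-\langle\xi,w\rangle\xi\|=o(1)$ uniformly over $Ks$-sparse unit vectors $w\in\mathbb R^n$.*

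**Proof.** Write $\mathsf P=uu^T+\mathsf P'$, where $\mathsf P'$ projects onto a uniformly random $k$-dimensional subspace of $u^\perp$. Let $\ell=\lceil\log^2N\rceil$. Concentration on the sphere and a union bound over nets give, w.h.p.,

$$\|\mathsf P'v\|\le C\sqrt{\ell k\log N/N}\,\|v\|=o(1)\|v\|\quad\text{whenever }\|v\|_0\le\ell k. \tag{10}$$

Also, $\|u\|_\infty\le C\sqrt{\log N/k}$ w.h.p. Let $W$ be the matrix corresponding to $w$. It suffices to show that $\mathsf P'W\mathsf P'$, $\mathsf P'Wu$ and $\mathsf P'W^Tu$ all have norm $o(1)$.

Write $W=W_1+W_2$, where $W_1$ consists of the rows with more than $k$ nonzero entries. There are at most $Kk$ such rows. Apply (10) to the columns of $W_1$ and to the rows of $W_2$. This gives $\|\mathsf P'W\mathsf P'\|_F=o(1)$.

Next, at most $\ell k$ rows of $W$ have more than $Kk/\ell$ nonzero entries, so (10) applies to the part of $Wu$ on those rows. By Cauchy's inequality, the rest of $Wu$ has norm at most $\sqrt{Kk/\ell}\,\|u\|_\infty=o(1)$. Thus $\|\mathsf P'Wu\|=o(1)$. The same argument applies to $W^T$. □

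**Theorem 3.** *Assume the planted sparse vector conjecture. Fix $\delta\in(0,1)$, $R>R_*(\delta)$ and an integer $K\ge2$. No polynomial-time algorithm weakly recovers the instances of (1) that have a $(Ks,\delta)$-regular design, $\|x\|=R$ and $\varepsilon=0$. This remains true for $m=O(s\log n)$.*

**Proof.** Matrix squaring is a homogeneous quadratic map on $\mathbb R^n$. Hence there is an explicit linear map $T$ on symmetric $n\times n$ matrices with $T(ww^T)=W^2$. In particular, $T(\xi\xi^T)=\xi$. Define

$$\mathcal BZ=\Big(h-\mathbf Ph,\ \ H-\mathbf PH\mathbf P,\ \ \sqrt{1-\delta_0^2}\,\mathbf Ph-\delta_0T(\mathbf PH\mathbf P),\ \ \operatorname{tr}(\mathbf PH)\Big).$$

For $x=R\xi$, the identity $\delta_0R=\sqrt{1-\delta_0^2}$ gives exactly

$$\mathcal B\Phi(x)=(0,0,0,R^2).$$

This vector is known without knowledge of $u$.

Let $Z\in\mathcal Z_{Ks}$ have unit norm, and write $p=p(Z)$ and $q=q(Z)$. Apply Lemma 6 to $h$ and to the eigenvectors of $H$ with nonzero eigenvalues. Since squaring is $2$-Lipschitz on the Frobenius unit ball, the following hold up to errors of norm $o(1)$:

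$$\mathbf Ph=p\xi,\qquad \mathbf PH\mathbf P=q\xi\xi^T,\qquad T(\mathbf PH\mathbf P)=q\xi,\qquad \operatorname{tr}(\mathbf PH)=q.$$

It follows that

$$\begin{aligned}\|\mathcal BZ\|^2&=1-p^2-q^2+\Big(\sqrt{1-\delta_0^2}\,p-\delta_0q\Big)^2+q^2+o(1)\\&=1+\delta_0\Big[\delta_0(q^2-p^2)-2\sqrt{1-\delta_0^2}\,pq\Big]+o(1).\end{aligned}$$

The quadratic form in brackets has eigenvalues $\pm1$, and $p^2+q^2\le1$. Take $\Pi$ from Lemma 1 with accuracy $(\delta-\delta_0)/2$. Then $\mathcal A=\Pi\mathcal B$ is w.h.p. $(Ks,\delta)$-regular, and $y=\Pi(0,0,0,R^2)$ is noiseless data for $x$.

Suppose that an algorithm returns a matrix $\hat X$ with $\|\hat X\|_F=1$ and $|u^T\hat Xu|\ge c$. The symmetric part of $\hat X$ has at most $4/c^2$ eigenvalues of magnitude at least $c/2$. The squared inner products of $u$ with the corresponding orthonormal eigenvectors sum to at least $c/2$. One of these eigenvectors therefore has squared inner product at least $c^3/8$ with $u$. Returning one of them at random contradicts the conjecture. □

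**Remark 2.** By Proposition 1, a minimizer of (2) equals $x$ on the instances of Theorem 3, and is arbitrarily close to $x$ in relative error on those of Theorem 2 when $\eta$ is small. Under either conjecture, uniform regularity therefore does not make (2) tractable, even with an arbitrarily small fixed distortion. In Theorem 1 the order $Ks$ grows as the margin $\beta$ shrinks. We have not determined the threshold at a prescribed order such as $2s$.
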